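\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{SDDP with cut selection for portfolio problems with linear cost-to-go functions: exponential lower bounds from degenerate multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guigues and Bandarra proved finite convergence of single cut and multicut SDDP with a class of cut selection strategies, and tested these methods on a portfolio problem with proportional transaction costs. We study how long convergence can take on that problem. Without borrowing or position limits its cost-to-go functions are linear, and one backward pass with suitable multipliers solves it. However, the multipliers of assets that are not held need not be unique. We assume that the solver prices such assets above the bid by a fixed continuous rule. This covers an extreme point rule and the analytic center.

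For every such rule, every $n\ge2$ and every even $T$, we construct an initialization and a deterministic instance with $n$ risky assets, $T$ stages and unique primal solutions on which exactly $T(2^{n-1}-1)+1$ iterations are suboptimal, for every selection that keeps a best cut at each trial point. For deterministic instances without position limits and without cut selection, this is the worst case up to a factor of $8$. For $T=2$, no cut selection rule of any kind does better than $2^n-1$ on our instance. Every selector covered by the convergence theorem then ends up keeping at least $2^n-1$ cuts, whereas a selector that it excludes keeps at most $n$. Finally, with position limits and any fixed transaction cost in $(0,1/3]$, there are instances with $O(n\log(1/\delta))$ stages on which the first $2^{n-1}$ policies earn at most a fraction $\delta\le 1/2$ of the optimal wealth, again for every selection that keeps a best cut at each trial point.
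\end{abstract}

\maketitle

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{PP} and its multicut variant, which goes back to \cite{BL}, approximate the cost-to-go functions of a multistage stochastic program by affine functions called cuts. For linear problems with finitely many scenarios, almost sure finite convergence was established in \cite{PG}. Since cuts accumulate, implementations often use only some of them. The Level 1 strategy \cite{MPF,PAA} selects the cuts that are best at some trial point, and Limited Memory Level 1 (LML 1) \cite{G17} selects only the oldest such cut at each trial point. Guigues and Bandarra \cite{GB} placed both strategies in a family of selectors subject to a monotonicity condition, their Assumption (H3). They proved finite convergence for the whole family when subproblems are solved at extreme points. Their theorem bounds neither the number of iterations nor the number of selected cuts. Their main test problem is a risk-neutral portfolio problem with proportional transaction costs, which also serves as a benchmark in \cite{GLT,G18}.

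The general iteration bounds for SDDP are exponential in the dimension $d$ of the state \cite{Lan,ZS,Lec}. Bounds free of the dimension are known for strongly convex or regularized deterministic problems \cite{BGLM}. In the other direction, an example usually attributed to Nemirovski shows that Kelley's method can need exponentially many steps \cite[Section 3.3.2]{Nes}. Zhang and Sun \cite{ZS} proved a lower bound of order $(T/\varepsilon)^{d/2-1}$ for convex problems with $T$ stages. These examples use nonlinear functions, on which a cut says little away from its trial point. One may therefore hope that SDDP is fast when a few cuts describe the cost-to-go functions exactly, or that a good selection strategy makes it so.

We show that both hopes fail on the portfolio problem of \cite{GB}, on instances where \emph{one} cut per stage is exact. The cause is dual degeneracy. Our lower bounds assume that the solver prices an asset that is not held above its bid price, by a fixed continuous rule (Assumption (A2) in Section \ref{sec:mult}). One such rule returns extreme points, as required in \cite{GB}. Another returns the analytic center of the optimal dual face. Our instances are deterministic, come with a specified initialization, and have a unique primal solution in every subproblem that we analyze. With $n\ge2$ risky assets and an even number $T$ of stages, the results are as follows.

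\begin{itemize}
\item[(A)] Without borrowing or position limits, the cost-to-go functions are linear (Proposition \ref{prop:linear}). At most $(T-1)2^{n+1}$ iterations are then suboptimal if returns are deterministic and all cuts are kept (Proposition \ref{prop:upper}).

\item[(B)] This bound is attained up to a factor of $8$. On our instance exactly $T(2^{n-1}-1)+1$ iterations are suboptimal for every selection that keeps a best cut at each trial point. This includes the six methods compared in \cite{GB}. For $T=2$ the lower bound $2^n-1$ holds for \emph{every} cut selection rule, even one that knows the instance (Theorem \ref{thm:iter}).

\item[(C)] Assumption (H3) can increase the number of selected cuts exponentially. On the two-stage instance, every selector satisfying it, including LML 1, ends up keeping at least $2^n-1$ distinct cuts. Keeping the newest best cut instead of the oldest gives the same trial points with at most $n$ cuts (Theorem \ref{thm:memory}).

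\item[(D)] The lower bound persists at fixed accuracy if position limits are allowed. Take any common transaction cost in $(0,1/3]$ and any $\delta\in(0,1/2]$. There is an instance with linear cost-to-go functions and $O(n\log(1/\delta))$ stages on which each of the first $2^{n-1}$ policies earns at most $\delta$ times the optimal wealth. This holds for every selection that keeps a best cut at each trial point (Theorem \ref{thm:gap}).
\end{itemize}

That the choice among optimal multipliers matters in Benders decomposition is the insight of Magnanti and Wong \cite{MW}. With a binary master problem, cuts that exclude one point at a time are familiar. Here all decisions are continuous, and we force the unique solution of a linear program to run through all supports in binary order, in the spirit of Klee and Minty \cite{KM}. The inequalities that do this are those describing superincreasing knapsacks and lexicographic orders \cite{LS,Gup}. We know of no earlier superpolynomial lower bound for SDDP with linear cost-to-go functions.

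Section \ref{sec:model} states the model and Section \ref{sec:alg} the algorithms. Section \ref{sec:analysis} proves (A), (B) and (C), and Section \ref{sec:stop} proves (D).

We write $[n]=\{1,\dots,n\}$, $x\circ y$ for the componentwise product, and $\mathbf 1_S$ for the indicator vector of $S$. For $s\in\mathbb R^n$ and $S\subseteq[n]$ we put $s(S)=\sum_{i\in S}s_i$.

\section{Problem formulation and assumptions}\label{sec:model}

A portfolio is a vector $x\in\mathbb R^{n+1}_+$ of dollar amounts, where $x(0)$ is cash and $x(1),\dots,x(n)$ are risky assets. At stage $t$ the gross returns $\xi_t$ turn the portfolio $x_{t-1}$ into holdings $w=\xi_t\circ x_{t-1}$. The investor sells amounts $y\ge0$, buys amounts $z\ge0$, and obtains a portfolio $x\ge0$ satisfying
\begin{equation}\label{eq:feas}
\begin{aligned}
&x(i)+y(i)-z(i)=w(i), && i\in[n],\\
&x(0)-\sum_{i=1}^n(1-\eta_t(i))y(i)+\sum_{i=1}^n(1+\nu_t(i))z(i)=w(0),\\
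&x(i)\le u(i)\sum_{j=0}^n w(j), && i\in[n].
\end{aligned}
\end{equation}
Here $\eta_t(i)\in(0,1)$ and $\nu_t(i)>0$ are transaction costs and $u(i)\in(0,1]$ are position limits. Starting from $\Q_{T+1}(x)=\langle\mathbb E[\xi_{T+1}],x\rangle$, define
\[
\mathfrak Q_t(x_{t-1},\xi_t)=\max\{\Q_{t+1}(x):(x,y,z)\ge0\text{ satisfies }\eqref{eq:feas}\},\qquad
\Q_t=\mathbb E[\mathfrak Q_t(\cdot,\xi_t)].
\]
The optimal expected wealth is $\Q_1(x_0)$. We assume:
\begin{itemize}
\item[(A1)] The vectors $\xi_t$ are nonnegative, independent and finitely supported, and $\xi_1$ is deterministic.
\end{itemize}

This is the portfolio model of \cite{GB}, read with $x(0)\ge0$. That constraint is part of the general formulation of \cite{GB}, although the portfolio section there lists sign constraints only for risky assets. Since trading cannot increase total wealth, the position limits are redundant when $u\equiv1$, the value used in the experiments of \cite{GB}. The feasible sets are nonempty and bounded.

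\section{Algorithms}\label{sec:alg}

\subsection{Single cut and multicut decomposition}

We maximize, so cuts are upper bounds and the best cut at a point is the lowest one. SDDP starts from linear functions $\Q_t^0\ge\Q_t$, $t=2,\dots,T$, and always uses $\Q^k_{T+1}=\Q_{T+1}$. Iteration $k\ge1$ has two passes.

\medskip
\noindent\textbf{Forward pass.} Sample a scenario. For $t=1,\dots,T$, obtain the trial point $x_t^k$ by maximizing $\Q_{t+1}^{k-1}$ subject to \eqref{eq:feas}, starting from $x_{t-1}^k$, where $x_0^k=x_0$.

\medskip
\noindent\textbf{Backward pass.} For $t=T,\dots,2$ and every realization of $\xi_t$, maximize $\Q_{t+1}^k$ subject to \eqref{eq:feas} with $w=\xi_t\circ x_{t-1}^k$. If $\Q^k_{t+1}=\min_\ell\langle\beta^\ell,\cdot\rangle$, the dual problem is
\begin{equation}\label{eq:dual}
\left\{
\begin{array}{l}
\min\ \langle\lambda,w\rangle+\langle u,\mu\rangle\sum_{j=0}^n w(j)\\[2pt]
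\lambda+(0,\mu)\ge\sum_\ell\pi_\ell\beta^\ell,\quad \sum_\ell\pi_\ell=1,\quad\pi\ge0,\quad\mu\ge0,\\[2pt]
(1-\eta_t(i))\lambda(0)\le\lambda(i)\le(1+\nu_t(i))\lambda(0),\quad i\in[n].
\end{array}\right.
\end{equation}
An optimal solution gives the linear cut
\[
x\mapsto\sum_{j=0}^n\bigl(\lambda(j)+\langle u,\mu\rangle\bigr)\xi_t(j)x(j).
\]
This cut bounds $\mathfrak Q_t(\cdot,\xi_t)$ from above on $\mathbb R^{n+1}_+$, and at $x^k_{t-1}$ it equals the value of the subproblem.

\medskip
SDDP averages these cuts into one cut for $\Q_t$. The multicut method, called MuDA in \cite{GB}, keeps a separate list of cuts for each realization. The two methods coincide when returns are deterministic. As in \cite{GB}, the initial functions are used only in the first forward pass. The \emph{bound} after iteration $k$ is the value of the first-stage problem with objective $\Q_2^k$.

We call an iteration \emph{suboptimal} if its forward pass follows a policy that is not optimal. We use this term in two cases. For deterministic returns, it means that the final wealth is below $\Q_1(x_0)$. For $T=2$, it means that $x_1^k$ is not optimal.

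\subsection{Cut selection}

A \emph{cut selection rule} chooses, after each new cut for a function, a nonempty subset of the cuts computed so far for that function. The approximation is the minimum of the chosen cuts. The choice may depend on anything, including the instance. We say that a rule is \emph{of Level 1 type} if the subset always contains, for every trial point computed so far, at least one cut that is lowest at that point. Keeping all cuts is such a rule, and so are the Level $H$ strategies of \cite{MPF}.

The selectors of \cite{GB} are also of Level 1 type. A selector is a sequence of nonempty sets $\mathcal S(m)\subseteq[m]$. If $m$ cuts are lowest at a trial point, they are numbered from oldest to newest, and those with numbers in $\mathcal S(m)$ are selected. The convergence theorem of \cite{GB} requires
\begin{itemize}
\item[(H3)] $\mathcal S(m)\subseteq\mathcal S(m+1)$ for all $m\ge1$.
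\end{itemize}
Level 1 is $\mathcal S(m)=[m]$ and LML 1 is $\mathcal S(m)=\{1\}$. Since $\mathcal S(1)=\{1\}$, every selector satisfying (H3) keeps the oldest lowest cut.

\subsection{Choice of multipliers}\label{sec:mult}

Call a subproblem a \emph{liquidation problem} if the following hold: $w\ne0$; the costs are $\eta_t(i)=\nu_t(i)=\tau_i\in(0,1/3]$; and every cut in its objective is a positive multiple of $x(0)$. Its objective is then $\rho\,x(0)$ for some $\rho>0$.

\begin{lemma}\label{lem:liq}
The unique optimal solution of a liquidation problem sells all risky holdings and buys nothing. A pair $(\lambda,\mu)$ is part of an optimal dual solution if and only if $\mu=0$, $\lambda(0)=\rho$, and
\[
\lambda(i)=(1-\tau_i)\rho\ \text{ if }w(i)>0,\qquad
(1-\tau_i)\rho\le\lambda(i)\le(1+\tau_i)\rho\ \text{ if }w(i)=0 .
\]
\end{lemma}

\begin{proof}
Let $W=w(0)+\sum_{i=1}^n(1-\tau_i)w(i)>0$. Eliminating $y$ from \eqref{eq:feas} gives
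\[
x(0)=W-\sum_{i=1}^n(1-\tau_i)x(i)-2\sum_{i=1}^n\tau_iz(i).
\]
This proves the first claim, and the optimal value is $\rho W$. Every feasible point of \eqref{eq:dual} has $\lambda(0)\ge\rho$ and $\langle\lambda,w\rangle\ge\lambda(0)W$. Hence its value equals $\rho W$ only under the stated conditions. Conversely, under these conditions we get an optimal point by concentrating $\pi$ on a cut equal to $\rho\,x(0)$.
\end{proof}

So an asset that is not held can be priced anywhere between the bid and the ask. Our lower bounds use the following assumption on the solver. It does not restrict the multipliers of other subproblems.

\begin{itemize}
\item[(A2)] There is a continuous function $p$ on $(0,1/3]$, with $1-\tau<p(\tau)\le1+\tau$, such that in every liquidation problem the solver returns $\lambda(i)=p(\tau_i)\rho$ whenever $w(i)=0$.
\end{itemize}
The relative overpricing is
\[
\kappa(\tau)=\frac{p(\tau)}{1-\tau}-1,\qquad 0<\kappa(\tau)\le\frac{2\tau}{1-\tau}\le1 .
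\]
Since $\kappa$ is continuous and tends to $0$ at $0$, it takes every value in $(0,\kappa(1/3)]$.

\begin{example}[Ask price]\label{ex:ask}
Take $p(\tau)=1+\tau$ and concentrate $\pi$ on one cut. This gives a vertex of the optimal face of \eqref{eq:dual}, hence an extreme point of its feasible set. It is therefore a choice allowed by the convergence theorem of \cite{GB}. Here $\kappa(\tau)=2\tau/(1-\tau)$.
\end{example}

\begin{example}[Analytic center]\label{ex:center}
The analytic center of the optimal dual face maximizes the product of the slacks that do not vanish identically on that face. It is the limit of the central path followed by interior point methods \cite{RTV}. By Lemma \ref{lem:liq}, the maximization separates over the assets that are not held. The ratio $\lambda(i)/\rho$ maximizes $q(q-1+\tau_i)(1+\tau_i-q)$ over $q\in[1-\tau_i,1+\tau_i]$. Thus (A2) holds with
\[
p(\tau)=\frac{2+\sqrt{1+3\tau^2}}{3}.
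\]
\end{example}

In both examples $\kappa(\tau)>\tau$.

\section{Complexity analysis}\label{sec:analysis}

\subsection{Linear cost-to-go functions and an upper bound}

We begin with an elementary observation.

\begin{proposition}\label{prop:linear}
Let (A1) hold and $u\equiv1$. Put $v_{T+1}=\mathbb E[\xi_{T+1}]$ and, for $t=T,\dots,1$,
\begin{gather*}
\lambda_t(0)=\max\Bigl\{v_{t+1}(0),\ \max_{i\in[n]}\frac{v_{t+1}(i)}{1+\nu_t(i)}\Bigr\},\\
\lambda_t(i)=\max\{v_{t+1}(i),\ (1-\eta_t(i))\lambda_t(0)\}\quad(i\in[n]),\qquad v_t=\mathbb E[\xi_t]\circ\lambda_t .
\end{gather*}
Then $\mathfrak Q_t(x,\xi_t)=\langle\lambda_t,\xi_t\circ x\rangle$ and $\Q_t(x)=\langle v_t,x\rangle$ on $\mathbb R_+^{n+1}$. The first backward pass may return $(\lambda,\mu)=(\lambda_t,0)$ at every stage, and it then computes all cost-to-go functions exactly.
\end{proposition}

\begin{proof}
Suppose that $\Q_{t+1}=\langle v_{t+1},\cdot\rangle$. Then $(\lambda_t,0)$ is feasible in \eqref{eq:dual} with the single cut $v_{t+1}$. Now keep asset $i$ if $\lambda_t(i)=v_{t+1}(i)$ and sell it otherwise. Put all available cash into an option that attains the maximum defining $\lambda_t(0)$. This decision is feasible and has value $\langle\lambda_t,w\rangle$. So both solutions are optimal for every $w\ge0$, and backward induction proves the claims.
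\end{proof}

With nonnegative cash, the $22$ portfolio instances of \cite{GB} are of this kind. The cuts in Proposition \ref{prop:linear} are Pareto-optimal in the sense of \cite{MW}. For arbitrary optimal multipliers we have the following bound.

\begin{proposition}\label{prop:upper}
Let (A1) hold, $u\equiv1$ and $T\ge2$. SDDP and MuDA have at most $(T-1)2^{n+1}$ suboptimal iterations in each of the following cases:
\begin{itemize}
\item[(i)] returns are deterministic and all cuts are kept;
\item[(ii)] $T=2$ and the cut selection rule is of Level 1 type.
\end{itemize}
\end{proposition}

\begin{proof}
The difference between a cut and the function it bounds is linear with nonnegative coefficients. Hence a cut that is exact at a portfolio is exact at all portfolios with the same support.

(i) Let $k\ge2$ be suboptimal. If $\Q_t^{k-1}$ were exact at $x_{t-1}^k$ for every $t$, each decision of the forward pass would be optimal. So there is a largest $t\in\{2,\dots,T\}$ with $\Q_t^{k-1}(x_{t-1}^k)>\Q_t(x_{t-1}^k)$, and $x_{t-1}^k\neq0$. Since $\Q_{t+1}^k\le\Q_{t+1}^{k-1}$, the value at $x_{t-1}^k$ of the new cut for $\Q_t$ is at most
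\[
\Q_{t+1}^{k-1}(x_t^k)=\Q_{t+1}(x_t^k)\le\Q_t(x_{t-1}^k).
\]
The new cut is therefore exact there. The pair formed by $t$ and the support of $x_{t-1}^k$ cannot arise in this way again. Counting the first iteration separately gives at most $1+(T-1)(2^{n+1}-1)$ suboptimal iterations.

(ii) Every cut is exact at its own trial point, so the approximation stays exact at all earlier trial points. If $x_1^k$ has the same support as one of them, then $\Q_2^{k-1}$ is exact at $x_1^k$, and $x_1^k$ is optimal. There are $2^{n+1}$ supports.
\end{proof}

\subsection{A family of instances}

From now on $n\ge2$, $T=2L$, and (A2) holds. Stages $2b-1$ and $2b$ form \emph{block} $b$, for $b=1,\dots,L$. An instance is specified by limits $u(i)$ and numbers $\tau_{bi}\in(0,1/3]$ and $g_{bi}>0$. We write $\kappa_{bi}=\kappa(\tau_{bi})$.

The initial portfolio is one unit of cash, and cash always has return $1$. In block $b$, buying or selling asset $i$ has cost $\tau_{bi}$. The risky returns are deterministic:
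\[
\xi_{2b}(i)=r_{bi}:=\frac{1+\tau_{bi}}{(1-\tau_{bi})(1+\kappa_{bi}g_{bi})},\qquad \xi_t(i)=0\quad\text{for odd }t\le T+1 .
\]
Thus the risky assets are securities that are bought at the first stage of a block and expire unless sold at the second. For $S\subseteq[n]$ let
\[
\C_{b,S}(x)=x(0)+\sum_{i\in S}(1-\tau_{bi})r_{bi}\,x(i)+\sum_{i\in[n]\setminus S}(1+\kappa_{bi})(1-\tau_{bi})r_{bi}\,x(i).
\]

Suppose that block $b$ starts with cash $W>0$. We describe a decision that sells nothing by a vector $s\in\mathbb R^n_+$, where $W(g_{bi}+1/\kappa_{bi})s_i$ is the money spent on asset $i$, costs included. The feasible vectors form the polytope
\[
Z_b=\Bigl\{s\ge0:\ \sum_{i=1}^n(g_{bi}+1/\kappa_{bi})s_i\le1,\quad (g_{bi}+1/\kappa_{bi})s_i\le(1+\tau_{bi})u(i)\ \ (i\in[n])\Bigr\}.
\]
The resulting portfolio satisfies $(1-\tau_{bi})r_{bi}x(i)=Ws_i/\kappa_{bi}$. Therefore
\begin{equation}\label{eq:c}
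\C_{b,S}(x)=W\,c_{b,S}(s),\qquad c_{b,S}(s):=1-\langle g_b,s\rangle+s([n]\setminus S).
\end{equation}
Note that $1-\langle g_b,s\rangle>0$ on $Z_b$.

To \emph{initialize with} a set $S^0$ means to take $\Q^0_{2b}=R\,\C_{b,S^0}$ for all $b$ and $\Q^0_{2b+1}(x)=R\,x(0)$ for $b<L$. The constant $R\ge1$ is arbitrary and has no effect on the run.

\begin{lemma}\label{lem:red}
We have $\Q_{2b+1}(x)=x(0)$ and $\Q_{2b}=\C_{b,[n]}$ for all $b$, and the optimal wealth is $1$. In any run initialized as above, the following statements hold for $k\ge1$.
\begin{itemize}
\item[(a)] The forward pass chooses a vector $s_b^k\in Z_b$ at stage $2b-1$ and sells everything at stage $2b$. Its final wealth is $\prod_{b=1}^L(1-\langle g_b,s_b^k\rangle)$. The vector $s_b^1$ maximizes $c_{b,S^0}$ on $Z_b$.
\item[(b)] We have $\Q^k_{2b+1}(x)=\bar\rho^{\,k}_{b+1}x(0)$ for some $\bar\rho^{\,k}_{b+1}>0$. Cut number $k$ for $\Q_{2b}$ is $\bar\rho^{\,k}_{b+1}\C_{b,S_b^k}$, where $S_b^k$ is the support of $s_b^k$.
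\item[(c)] Let $I_b^k$ index the cuts for $\Q_{2b}$ selected after iteration $k$, and let
\begin{equation}\label{eq:master}
\rho_b^k=\max_{s\in Z_b}\ \min_{\ell\in I_b^k}\ \bar\rho^{\,\ell}_{b+1}\,c_{b,S_b^\ell}(s).
\end{equation}
Then $s_b^{k+1}$ is a maximizer in \eqref{eq:master}, and the bound after iteration $k$ is $\rho_1^k$. For a rule of Level 1 type, $\bar\rho_b^{\,k}=\min_{1\le\ell\le k}\rho_b^\ell$ for $2\le b\le L$.
\end{itemize}
\end{lemma}

\begin{proof}
At an odd stage the holdings consist of cash only, so $z\ge y$. Lowering $y(i)$ and $z(i)$ by the same amount increases cash. Hence, when the objective is strictly increasing in cash, optimal decisions sell nothing and \eqref{eq:c} applies.

If $\Q_{2b+1}(x)=x(0)$, Lemma \ref{lem:liq} gives $\Q_{2b}=\C_{b,[n]}$. Stage $2b-1$ then has value $\max_{s\in Z_b}W(1-\langle g_b,s\rangle)=W$. This proves the first assertion by backward induction, and it shows that the initial functions are upper bounds.

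For the rest, we argue by induction along the run. As long as all cuts for $\Q_{2b+1}$ are positive multiples of $x(0)$, stage $2b$ is a liquidation problem and leaves cash $W(1-\langle g_b,s_b^k\rangle)>0$. Lemma \ref{lem:liq} and (A2) give the cut in (b). By \eqref{eq:c}, the backward problem at stage $2b-1$ has value $W\rho_b^k>0$. The cut it produces is linear, and its risky coefficients vanish because the risky returns are zero. So this cut is $\rho_b^kx(0)$, which continues the induction. Among such cuts, the lowest ones at any trial point are those with the smallest coefficient. This gives the last claim.
\end{proof}

We set $\rho^k_{L+1}=\bar\rho^{\,k}_{L+1}=1$. For a rule of Level 1 type, $\bar\rho_b^{\,k}=\rho_b^k$ as long as $\rho_b^k$ is nonincreasing in $k$. A subproblem at an odd stage has a unique primal solution whenever the corresponding maximizer $s$ is unique.

We solve \eqref{eq:master} with the next lemma, whose inequalities are those of \cite{LS,Gup}. Let $\omega(s)=\sum_{i=1}^n2^{i-1}s_i$, and call $\omega(\mathbf 1_S)$ the \emph{code} of a set $S\subseteq[n]$. Let $D_N$ be the set with code $N$. For $D\subseteq[n]$ and $i\in D$ put
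\[
D^{(i)}=\{1,\dots,i-1\}\cup\{j\in D:j>i\}.
\]

\begin{lemma}\label{lem:binary}
Let $0\le N<2^n$ and $D=D_N$.
\begin{itemize}
\item[(i)] Each $D^{(i)}$ has code less than $N$, and its proper supersets have code at least $N$. Every set with code less than $N$ is contained in some $D^{(i)}$.
\item[(ii)] For all $s\ge0$, we have $\sum_{i\in D}2^{i-1}s([n]\setminus D^{(i)})\le\omega(s)-s([n]\setminus D)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A set $S\ne D$ has code less than $N$ exactly when the largest element $i$ of the symmetric difference $S\triangle D$ lies in $D$. In that case $S\subseteq D^{(i)}$. The set $D^{(i)}$ itself has this property. A proper superset of $D^{(i)}$ either contains $D$, or contains $D\setminus\{i\}$ and some $j>i$ outside $D$. In both cases its code is at least $N$.

(ii) We have $[n]\setminus D^{(i)}=\{i\}\cup\{j>i:j\notin D\}$. So the coefficient of $s_j$ on the left is $2^{j-1}$ if $j\in D$. If $j\notin D$, it is at most $\sum_{i<j}2^{i-1}=2^{j-1}-1$.
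\end{proof}

\subsection{Number of iterations}

Take $u\equiv1$. For $0<e\le\kappa(1/3)$, define a \emph{counting block with parameter $e$} by choosing the costs and the numbers $g_i$ so that
\[
\kappa_i=e\,2^{1-i},\qquad g_i=2^{i-1-n},\qquad i\in[n].
\]
We omit the block index here. With $B=1/(2^{-n}+1/e)$ we get
\[
Z=\{s\ge0:\omega(s)\le B\},\qquad c_S(s)=1-2^{-n}\omega(s)+s([n]\setminus S).
\]
Let $\F$ be a nonempty family of subsets of $[n]$. Denote by $N(\F)\ge1$ the smallest code of a set contained in no member of $\F$, with $N(\F)=2^n$ if $[n]\in\F$.

\begin{lemma}\label{lem:count}
For a counting block and $N=N(\F)$,
\[
\max_{s\in Z}\ \min_{S\in\F}c_S(s)=V(N):=\frac{1+e/N}{1+e2^{-n}} .
\]
The maximizer is unique. It is $(B/N)\mathbf 1_{D_N}$ if $N<2^n$, and $0$ if $N=2^n$.
\end{lemma}

\begin{proof}
Let $h(s)=\min_{S\in\F}s([n]\setminus S)$. The objective is $1-2^{-n}\omega(s)+h(s)$. If $N=2^n$, then $h=0$ and the claim is clear.

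Otherwise let $D=D_N$. Each $D^{(i)}$ has code less than $N$, so it lies in a member of $\F$. Hence $h(s)\le s([n]\setminus D^{(i)})$ for $i\in D$. Lemma \ref{lem:binary}(ii) gives $Nh(s)\le\omega(s)-s([n]\setminus D)$. The objective is therefore at most
\[
1+\Bigl(\frac1N-2^{-n}\Bigr)\omega(s)-\frac{s([n]\setminus D)}{N}\le1+\Bigl(\frac1N-2^{-n}\Bigr)B=V(N).
\]
Equality forces $\omega(s)=B$, $s=0$ outside $D$, and $h(s)=B/N$. Then $s_i=s([n]\setminus D^{(i)})\ge B/N$ for all $i\in D$, and so $s=(B/N)\mathbf 1_D$. This point attains $V(N)$, because $D$ meets the complement of every member of $\F$.
\end{proof}

\begin{theorem}\label{thm:iter}
Let (A2) hold, $n\ge2$ and $T=2L$. Consider the instance with $u\equiv1$ whose block $b$ is a counting block with parameter $e_b=4^{-(n+1)(L-b)}\kappa(1/3)$. Run SDDP or MuDA initialized with $S^0=\emptyset$.
\begin{itemize}
\item[(i)] With any rule of Level 1 type, the first $T(2^{n-1}-1)+1$ iterations are suboptimal and all later ones are optimal.
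\item[(ii)] If $T=2$, the first $2^n-1$ iterations are suboptimal with any cut selection rule.
\end{itemize}
In both cases, every subproblem solved has a unique primal solution.
\end{theorem}

\begin{proof}
(i) Let $K_b=1+(L-b+1)(2^n-2)$ for $b=1,\dots,L+1$. We prove by backward induction on $b$ that
\[
\mathcal H(b):\qquad \rho_b^k=1\ \text{ for }k\ge K_b,\qquad \rho_b^{k-1}\ge(1+4^{-n}e_b)\,\rho_b^k\ \text{ for }2\le k\le K_b .
\]
Since $K_{L+1}=1$, the statement $\mathcal H(L+1)$ holds, its second part being empty. Assume $\mathcal H(b+1)$, so that $\bar\rho^{\,k}_{b+1}=\rho^k_{b+1}$ for all $k$. Write $K=K_{b+1}$, $e=e_b\le1$ and $S^k=S_b^k$.

\smallskip
\textbf{a. Iterations up to $K$.} For $2\le k\le K$ we have $\rho_{b+1}^{k-1}\ge(1+4e)\rho_{b+1}^k$. Also $\C_{b,[n]}\le\C_{b,S}\le(1+e)\C_{b,[n]}$ for every $S$. Consequently, a cut for $\Q_{2b}$ with index less than $K$ is strictly above every later cut at every nonzero portfolio.

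After an iteration $k\le K$, the newest cut is thus selected, and it is the only one that matters in \eqref{eq:master}. By Lemma \ref{lem:count}, $S^1=\{1\}$ and the sets $S^1,\dots,S^K$ alternate between $\{1\}$ and $\{2\}$. Moreover, $\rho_b^k/\rho_{b+1}^k$ equals $V(1)$ or $V(2)$, so it lies in $[1,1+e]$. For $2\le k\le K$ this gives
\[
\frac{\rho_b^{k-1}}{\rho_b^k}\ge\frac{1+4e}{1+e}\ge1+e .
\]

\textbf{b. Iterations from $K$ on.} Let $k\ge K$. The cuts with indices in $[K,k]$ are $\C_{b,S^K},\dots,\C_{b,S^k}$. At the trial point of an iteration $\ell\in[K,k]$, the lowest cuts are those among them whose set contains $S^\ell$. One of these is selected. So the selected sets with indices in $[K,k]$ have the same subsets as the whole family $\{S^K,\dots,S^k\}$. Put $N_k=N(\{S^K,\dots,S^k\})$. Lemma \ref{lem:count} gives $\rho_b^k=V(N_k)$. It also gives $S^{k+1}=D_{N_k}$ if $N_k<2^n$, and $S^{k+1}=\emptyset$ otherwise.

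The set $S^K$ is a singleton, and no set is contained in a set of smaller code. Hence iterations $K+1,\dots,K+2^n-2=K_b$ list the other $2^n-2$ nonempty sets in increasing order of code. The numbers $N_K,\dots,N_{K_b}$ increase strictly to $2^n$, and $\rho_b^k=V(2^n)=1$ for $k\ge K_b$. Finally, for $1\le N<2^n$,
\[
\frac{V(N)}{V(N+1)}=1+\frac{e}{N(N+1+e)}\ge1+4^{-n}e .
\]
This proves $\mathcal H(b)$.

\smallskip
We have also shown that $s_b^k\ne0$ exactly when $k\le K_b$. By Lemma \ref{lem:red}(a), the suboptimal iterations are those with $k\le K_1=T(2^{n-1}-1)+1$.

\smallskip
(ii) We show by induction that $S_1^k$ has code between $1$ and $k$ for $k<2^n$. Before iteration $k$, the initial function and all cuts have sets of code at most $k-1$. None of these sets contains $D_k$. So the family $\F$ used in the forward pass has $1\le N(\F)\le k$, however it was selected. Lemma \ref{lem:count} gives $S_1^k=D_{N(\F)}\neq\emptyset$, and the iteration is suboptimal.

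In both parts, uniqueness follows from Lemmas \ref{lem:liq} and \ref{lem:count}.
\end{proof}

For instance, with $n=3$, $T=2$ and a rule of Level 1 type, the method invests in
\[
\{1\},\ \{2\},\ \{1,2\},\ \{3\},\ \{1,3\},\ \{2,3\},\ \{1,2,3\}
\]
before it finds that it should keep its cash.

\begin{remark}
The count in Theorem \ref{thm:iter}(i) is within a factor of $8$ of the bound in Proposition \ref{prop:upper}(i). For $T=2$ it is within a factor of $3$ of the bound in Proposition \ref{prop:upper}(ii), which allows random returns and cut selection. For the ask price rule we have $\tau=\kappa/(2+\kappa)$, so all data are rational numbers with $O(nT)$ bits. Hence the finite number of iterations in the convergence theorem of \cite{GB} has no bound polynomial in the input size, even for two stages and a linear cost-to-go function.
\end{remark}

\subsection{Number of selected cuts}

Among the selectors satisfying (H3), LML 1 selects the fewest cuts from a given list. It can still select exponentially more cuts than a selector that violates (H3).

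\begin{theorem}\label{thm:memory}
In the setting of Theorem \ref{thm:iter} with $T=2$, all selectors produce the same trial points.
\begin{itemize}
\item[(i)] After iteration $k$, every selector satisfying (H3) selects at least $\min\{k,2^n-1\}$ distinct cuts.
\item[(ii)] The selector $\mathcal S(m)=\{m\}$ never selects more than $n$ cuts.
\end{itemize}
\end{theorem}

\begin{proof}
By the proof of Theorem \ref{thm:iter}(i), the trial points do not depend on the selector. For $k<2^n$, cut $k$ is $\C_{1,D_k}$, and these cuts are distinct. For $k\ge2^n$, the trial point is all cash and the cut is $\C_{1,\emptyset}$. Fix $j\le\min\{k,2^n-1\}$. After iteration $k$, the lowest cuts at trial point $j$ have the indices $\ell\le\min\{k,2^n-1\}$ with $D_\ell\supseteq D_j$.

(i) The smallest such index is $j$. So a selector satisfying (H3) selects cut $j$.

(ii) Let $\ell$ be the largest such index, and suppose first that $k<2^n-1$. If $\ell<k$, then $D_\ell\subseteq D_k^{(i)}$ for some $i\in D_k$, by Lemma \ref{lem:binary}(i). The set $D_k^{(i)}$ contains $D_j$ and has code in $[\ell,k)$, so it equals $D_\ell$. Thus at most $1+|D_k|\le n$ cuts are selected. If $k\ge2^n-1$, then $\ell=2^n-1$ for every $j$. The trial points consisting of cash add only cut $k$, so at most $2\le n$ cuts are selected.
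\end{proof}

From iteration $2^n-1$ on, the exact cut $\C_{1,[n]}$ makes all other cuts redundant. A selector satisfying (H3) nevertheless keeps all of the first $2^n-1$ cuts forever.

\section{Application to stopping at a fixed accuracy}\label{sec:stop}

The instances of Theorem \ref{thm:iter} have some exponentially small transaction costs, and their suboptimal policies lose exponentially little. We now use position limits to remove both features. Asset $n$ holds the gap of each block at a nearly constant level while the other $n-1$ assets count. All blocks count at the same time, so their gaps multiply.

Fix $\tau\in(0,1/3]$, and let
\[
\kappa=\kappa(\tau),\qquad m=n-1,\qquad \sigma=\frac{\kappa}{4n}\le\frac18,\qquad \gamma=2^{-n-2}.
\]
All blocks are identical, with $\tau_i=\tau$ for every $i$ and
\[
g_i=\gamma2^{i-1},\quad u(i)=\frac{2\sigma(g_i+1/\kappa)}{1+\tau}\quad(i\in[m]),\qquad
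g_n=\frac12,\quad u(n)=\frac{\sigma(g_n+1/\kappa)}{1+\tau}.
\]
Then $1/16\le\sum_{i\in[m]}g_i<1/8$. The budget constraint is redundant because $2n\sigma(1/2+1/\kappa)\le3/4$. Hence
\[
Z=[0,2\sigma]^{m}\times[0,\sigma].
\]
By Lemma \ref{lem:red}, the cost-to-go functions are linear and the optimal wealth is $1$.

\begin{theorem}\label{thm:gap}
Let (A2) hold, $n\ge2$ and $T=2L$. Run SDDP or MuDA on this instance, initialized with $S^0=\{n\}$, with any rule of Level 1 type. In each of the first $2^{n-1}$ iterations:
\begin{itemize}
\item[(i)] every subproblem has a unique primal solution;
\item[(ii)] the final wealth of the forward pass is at most $\exp(-\kappa T/(64n))$;
\item[(iii)] the bound after the backward pass is at least $\exp(\kappa T/(64n))$.
\end{itemize}
\end{theorem}

\begin{proof}
We use backward induction on $b$, with the hypothesis
\[
\overline{\mathcal H}(b):\qquad \rho_b^1\ge\rho_b^2\ge\dots\ge\rho_b^{2^m}\ge\frac{\rho_b^1}{1+\sigma/2}.
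\]
It holds for $b=L+1$. Assume $\overline{\mathcal H}(b+1)$ and put $q_\ell=\rho^1_{b+1}/\rho^\ell_{b+1}$. Then
\[
1=q_1\le q_2\le\dots\le q_{2^m}\le1+\sigma/2 .
\]
We omit the index $b$ from $s$, $S$ and $c$. For $k\le2^m$, formula \eqref{eq:master} becomes $\rho_b^k=\rho^1_{b+1}f_k$, where
\begin{equation}\label{eq:lp}
f_k=\max\{f:\ s\in Z,\ \ q_\ell f\le c_{S^\ell}(s)\text{ for all }\ell\in I_b^k\}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
S^1=[m],\qquad S^\ell=\{n\}\cup D_{\ell-2}\quad(2\le\ell\le2^m+1),
\end{equation}
and that every nonzero coordinate of the corresponding vectors $s^\ell$ is at least $\sigma$.

The unique maximizer of $c_{\{n\}}$ on $Z$ is $s^1=(2\sigma,\dots,2\sigma,0)$, so the claim holds for $\ell=1$. Suppose that it holds for all $\ell\le k$, where $k\le2^m$. Let $D=D_{k-1}\subseteq[m]$. We apply Lemma \ref{lem:binary} with $m$ in place of $n$. For $i\in D$, let $\ell(i)\le k$ be the index of the cut with set $\{n\}\cup D^{(i)}$. Call cut $1$ and the cuts $\ell(i)$, $i\in D$, the \emph{key cuts}.

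\smallskip
\textbf{a. The key cuts are selected.} Let $\ell$ be a key cut and put $A=1-\langle g,s^\ell\rangle\in(0,1]$. Up to a common positive factor, cut $j$ has value $c_{S^j}(s^\ell)/q_j$ at trial point $\ell$. For $j=\ell$ this value is at most $A$.

No other set among $S^1,\dots,S^k$ contains $S^\ell$. For $\ell=1$ this holds because $k-2<2^m-1$. For $\ell=\ell(i)$ it follows from $n\notin S^1$ and Lemma \ref{lem:binary}(i). So every other cut has value at least $(A+\sigma)/(1+\sigma/2)>A$. Cut $\ell$ is thus the only lowest cut at its own trial point, and it is selected.

\smallskip
\textbf{b. An upper bound on $f_k$.} Put $G(s)=\sum_{i\in[m]}g_is_i$. The constraints given by cuts $1,\dots,k$ are
\begin{align}
f&\le1-G(s)+s_n/2,\label{eq:cap}\\
q_\ell f&\le1-G(s)-s_n/2+s([m]\setminus D_{\ell-2}),\qquad 2\le\ell\le k.\label{eq:rest}
\end{align}
Let
\[
\Gamma=\sum_{i\in D}g_i\le\frac18,\qquad \Delta=\sum_{i\in D}g_i(q_{\ell(i)}-1)\le\frac{\sigma}{16}.
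\]
Multiply \eqref{eq:cap} by $1-\Gamma$, multiply the constraint of each cut $\ell(i)$ by $g_i$, and add. Lemma \ref{lem:binary}(ii) gives $\sum_{i\in D}g_i\,s([m]\setminus D^{(i)})\le G(s)-\gamma\,s([m]\setminus D)$. We obtain
\[
(1+\Delta)f\le1+(1/2-\Gamma)s_n-\gamma\,s([m]\setminus D).
\]
Therefore every feasible point of \eqref{eq:lp} satisfies
\[
f\le f^*:=\frac{1+(1/2-\Gamma)\sigma}{1+\Delta}.
\]
If $f=f^*$, then $s_n=\sigma$, $s$ vanishes on $[m]\setminus D$, and all key constraints are tight. Subtracting \eqref{eq:cap} from the constraint of cut $\ell(i)$ then determines the remaining coordinates. So the only candidate is
\begin{equation}\label{eq:sol}
s_n=\sigma,\qquad s_i=\sigma+(q_{\ell(i)}-1)f^*\quad(i\in D),\qquad s_i=0\quad(i\in[m]\setminus D).
\end{equation}

\textbf{c. The upper bound is attained.} Define $s$ by \eqref{eq:sol}. Since $f^*\le1+\sigma/2\le2$, we have $\sigma\le s_i\le2\sigma$ for $i\in D$, so $s\in Z$. Also $G(s)=\Gamma\sigma+\Delta f^*$, so the right-hand side of \eqref{eq:cap} equals $f^*$.

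Now let $2\le\ell\le k$. By Lemma \ref{lem:binary}(i), $D_{\ell-2}\subseteq D^{(i)}$ for some $i\in D$. Hence $i\notin D_{\ell-2}$ and $\ell\le\ell(i)$. The right-hand side of \eqref{eq:rest} is then at least
\[
f^*-\sigma+s_i=q_{\ell(i)}f^*\ge q_\ell f^* .
\]
So $(s,f^*)$ satisfies the constraints of all $k$ cuts, selected or not, and it is the unique solution of \eqref{eq:lp}. This proves the claim \eqref{eq:claim}, and the bound on the nonzero coordinates, for $\ell=k+1$.

\smallskip
\textbf{d. Conclusion.} By parts b and c, $f_k$ is also the value of \eqref{eq:lp} with all $k$ cuts. It is therefore nonincreasing in $k$. Moreover, for $k\le2^m$,
\[
1+\frac\sigma2=f_1\ge f_k\ge\frac{1+3\sigma/8}{1+\sigma/16}\ge1+\frac\sigma4 .
\]
This proves $\overline{\mathcal H}(b)$ and completes the induction. Statement (i) follows from part c and Lemma \ref{lem:liq}.

In every block, $\langle g,s^1\rangle\ge2\sigma/16=\sigma/8$, and $\langle g,s^k\rangle\ge g_n\sigma=\sigma/2$ for $2\le k\le2^m$. So the final wealth is at most $(1-\sigma/8)^L\le\exp(-\sigma L/8)$. The inequalities $\rho_b^k\ge(1+\sigma/4)\rho^1_{b+1}$ give $\rho_1^k\ge(1+\sigma/4)^L\ge\exp(\sigma L/8)$. Since $\sigma L/8=\kappa T/(64n)$, statements (ii) and (iii) follow.
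\end{proof}

\begin{remark}
Let $\delta\in(0,1/2]$, and let $T$ be the smallest even integer with $T\ge(64n/\kappa)\ln(1/\delta)$. For fixed $\tau$ this is $O(n\log(1/\delta))$. In the first $2^{n-1}$ iterations, the wealth $W^k$ is at most $\delta$ and the bound $U^k$ is at least $1/\delta$. For deterministic returns, the stopping test of \cite{GB} reads $U^k-W^k\le\varepsilon\max\{1,W^k\}$. It fails in all these iterations for every $\varepsilon\le1$.
\end{remark}

\begin{remark}
Since our instances are deterministic, multicuts do not improve these worst cases. With random returns they can help a great deal. Take $T=2$ in Theorem \ref{thm:gap}, and replace $\xi_2$ by $n$ equally likely realizations. In realization $j$, asset $j$ has return $nr_{1j}$, the other risky assets have return $0$, and cash has return $1$.

Trial portfolios always contain cash, so Lemma \ref{lem:liq} applies to each realization. If the risky assets held form the set $S$, the cut for realization $j$ is exact if and only if $j\in S$, and the $n$ cuts average to $\C_{1,S}$. Hence SDDP runs as before and has at least $2^{n-1}$ suboptimal iterations. MuDA, initialized with the $n$ cuts for $S=\{n\}$, holds $[n-1]$ and then $\{n\}$. With any rule of Level 1 type, its approximation is exact after these two iterations.
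\end{remark}

\section{Conclusion}

Under Assumption (A2), finite convergence of single cut and multicut SDDP can take exponentially many iterations on portfolio problems with linear cost-to-go functions. For two stages, no cut selection rule avoids this, and Assumption (H3) also forces exponentially many redundant cuts to be selected. With position limits and rules of Level 1 type, the lower bound holds at fixed accuracy. Without position limits, the multipliers of Proposition \ref{prop:linear} solve the problem in one backward pass. Iteration counts on this benchmark can therefore depend heavily on how the solver resolves dual degeneracy.

Our lower bounds do not cover solvers whose choice of multipliers is random or depends on earlier solves, as with warm starts. We also leave open whether Theorem \ref{thm:gap} extends to $u\equiv1$ or to arbitrary cut selection rules, and whether Proposition \ref{prop:upper}(i) holds for all rules of Level 1 type.

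\end{document}
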